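# Sharp Error Bounds for Inexact Sampling of Gaussians Projected onto Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian posterior can be projected onto a constraint set by solving randomized constrained least squares problems. Everink, Dong and Andersen asked how inexact solutions affect the distribution of the samples. We determine the worst case for box constraints, when the backward error is at most $\varepsilon$ in the precision norm. The distribution function of the $i$th component changes by at most $2\Phi(\varepsilon\Lambda_i/2)-1$, where $\Lambda_i$ is explicit and at most the fourth root of the condition number $\kappa$. For a given bound on $\Lambda_i$, with dimension and condition number unrestricted, this is the exact supremum. The order $\min\{1,\varepsilon\kappa^{1/4}\}$ is reached already in dimension $O(\log\kappa)$. For nonnegativity constraints in $\mathbb R^n$, the expected error in the dimension of the sampled face is $O(\min\{\tau,\tau^{2/3}\})$, where $\tau$ is of order $\varepsilon n\kappa^{1/4}$. A random forward operator attains this order for $\varepsilon\le1$ and all even $n$ that are sufficiently large in terms of $\kappa$. The lower bounds concern the worst output that meets the tolerance, not a particular solver.

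## 1 Introduction

In many Bayesian inverse problems, the unknown signal satisfies componentwise bounds, and many of its components attain them. A posterior with a density gives probability zero to such signals. One remedy is to project an unconstrained posterior onto the constraint set $\mathcal C$ [1, 3, 7]. For a linear forward operator $A$, data $b$ and a Gaussian prior with precision $\delta L^TL$, a sample of the projected posterior is given by

$$
z=\operatorname*{argmin}_{x\in\mathcal C}\Big\{\frac\lambda2\|Ax-\hat b\|^2+\frac\delta2\|Lx-\hat c\|^2\Big\},\qquad \hat b\sim\mathcal N(b,\lambda^{-1}I),\quad \hat c\sim\mathcal N(0,\delta^{-1}I). \tag{1.1}
$$

Everink, Dong and Andersen [7] described this distribution on the faces of a polyhedral set. Extending [3], they also derived a Gibbs sampler that uses the dimension of the face containing $z$. Their theory assumes exact solutions of (1.1), whereas their tomography experiment stops the solver early. They leave open how much accuracy is needed. The question is delicate because an arbitrarily small change of $z$ can change its face.

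Without constraints, truncated solves can be corrected by an accept-reject step [9]. With constraints, the closest work we know concerns the stability of active sets. Spielman and Teng [14] bound the accuracy needed to identify the optimal basis of a linear program whose data, including the matrix, are randomly perturbed. Bastounis, Cucker and Hansen [4] study the distance to a change of support for the Lasso, and Friedlander [8] studies stability radii for Gaussian linear costs over 0/1 polytopes. In (1.1), the matrix is fixed and the covariance of the perturbation is tied to the Hessian. We know of no earlier sharp bounds in this setting.

In this paper, we prove matching upper and lower bounds in terms of the backward error $\varepsilon$, the dimension $n$ and the condition number $\kappa$ of the posterior covariance. They give the following thresholds.

| Requirement | Constraint | Order of the tolerance |
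|---|---|---|
| Small error in each marginal distribution function | box | $\kappa^{-1/4}$ |
| Expected error in the face dimension small relative to $\sqrt n$ | $\mathbb R^n_+$ | $(n\kappa)^{-1/4}$ |
| Correct face with high probability | $\mathbb R^n_+$ | $n^{-1}\kappa^{-1/4}$ |

A small multiple of each tolerance suffices for every Gaussian and every solver. No larger order gives such a guarantee. We prove this for the first row in dimension $O(\log\kappa)$, and for the other two when $n$ is even and large in terms of $\kappa$.

The remainder is arranged as follows. Section 2 proves the upper bounds, and Section 3 constructs examples that attain them. Section 4 applies the results to stopping criteria and to the Gibbs sampler. The longest proof is deferred to Appendix A.

## 2 Inexactly projected Gaussian distribution

This section defines inexact samples and proves an inequality for the oblique projection. The bounds for marginals and for faces both follow from it.

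### 2.1 Backward error of the oblique projection

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^THv$, and $\Phi$ for the standard normal distribution function. The letters $c,c'$ denote positive absolute constants that may change from line to line.

**Assumption 2.1.** The vector $y\in\mathbb R^n$ has distribution $\mathcal N(\mu,\Sigma)$, where $H=\Sigma^{-1}$ is positive definite with condition number $\kappa$. The set $\mathcal C$ is a product of $n$ nonempty closed intervals, which may be unbounded.

The exact sample is $z=\Pi(y):=\operatorname{argmin}_{x\in\mathcal C}\|x-y\|_H$. Together with its multiplier $\nu=H(y-z)$, it is characterized by

$$
y=z+\Sigma\nu,\qquad z\in\mathcal C,\qquad \nu\in N_{\mathcal C}(z), \tag{2.1}
$$

where $N_{\mathcal C}$ is the normal cone.

**Definition 2.2.** An *$\varepsilon$-accurate sample* is a random vector $\hat z=\Pi(\hat y)$ with $\|\hat y-y\|_H\le\varepsilon$. The vector $\hat y$ may depend on $y$ and on any other randomness.

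By (2.1), with $r=H(\hat y-y)$, this is equivalent to the residual condition

$$
r\in H(\hat z-y)+N_{\mathcal C}(\hat z),\qquad \|r\|_\Sigma\le\varepsilon. \tag{2.2}
$$

A bound on $\|\hat z-z\|_H$ alone would not be useful, since it allows every sample to be moved off the boundary of $\mathbb R^n_+$.

Our examples are stated as minimization of $\frac12\|Bx-g\|^2+a^Tx$ over $\mathcal C$, where $B$ is injective, $a$ is fixed and $g$ is Gaussian with identity covariance. This is a projection with $H=B^TB$ and $y=\Sigma(B^Tg-a)$. Since $B\Sigma B^T$ is an orthogonal projector, moving $g$ by at most $\varepsilon$ gives an $\varepsilon$-accurate sample.

Following Minty's parameterization of monotone operators [13], we combine the sample and its multiplier. For $\theta>0$, put

$$
\zeta(y)=\theta z+\theta^{-1}\nu,\qquad M=\tfrac12(\theta^{-1}I+\theta\Sigma).
$$

By (2.1), $z$ is the Euclidean projection of $\zeta/\theta$ onto $\mathcal C$. Thus $z_i$ is a nondecreasing function of $\zeta_i$.

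**Lemma 2.3.** Let $y'-y=Mv+w$, and let $\Delta z,\Delta\nu,\Delta\zeta$ be the corresponding increments. Then $\Delta z^T\Delta\nu\ge0$ and

$$
2v^T\Delta\zeta\ \ge\ \|v\|^2-\|w\|_H^2+4\Delta z^T\Delta\nu .
$$

*Proof.* The first claim is the monotonicity of the normal cone. By (2.1), $w=a+\Sigma b$ with $a=\Delta z-v/(2\theta)$ and $b=\Delta\nu-\theta v/2$. Hence

$$
\|w\|_H^2=\|a-\Sigma b\|_H^2+4a^Tb\ \ge\ 4a^Tb=4\Delta z^T\Delta\nu-2v^T\Delta\zeta+\|v\|^2. \qquad\square
$$

We have $\|Mv\|_H^2=\frac14v^T(\theta^{-2}H+2I+\theta^2\Sigma)v$. Define

$$
\Lambda_i=\Big(\frac{1+\sqrt{H_{ii}\Sigma_{ii}}}{2}\Big)^{1/2},\qquad \Lambda=\frac{\kappa^{1/4}+\kappa^{-1/4}}2 .
$$

The minimum of $\|Me_i\|_H$ over $\theta$ is $\Lambda_i$. The choice $\theta^4=\lambda_{\min}(H)\lambda_{\max}(H)$ gives

$$
\|Mv\|_H\le\Lambda\|v\|\quad\text{for all }v. \tag{2.3}
$$

In particular, $1\le\Lambda_i\le\Lambda\le\kappa^{1/4}\le2\Lambda$.

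### 2.2 Marginal distributions

The first theorem controls boundary probabilities, as well as the levels of componentwise medians and credible intervals.

**Theorem 2.4.** Under Assumption 2.1, let $\hat z$ be $\varepsilon$-accurate. For all $i$ and $t$, with $p=\mathbb P(z_i\le t)$,

$$
\Phi\big(\Phi^{-1}(p)-\varepsilon\Lambda_i\big)\le\mathbb P(\hat z_i\le t)\le\Phi\big(\Phi^{-1}(p)+\varepsilon\Lambda_i\big).
$$

Consequently,

$$
\sup_t|\mathbb P(\hat z_i\le t)-\mathbb P(z_i\le t)|\le2\Phi(\varepsilon\Lambda_i/2)-1\le\frac{\varepsilon\kappa^{1/4}}{\sqrt{2\pi}}. \tag{2.4}
$$

*Proof.* Choose $\theta$ with $\|Me_i\|_H=\Lambda_i$ and put $d=\varepsilon Me_i$. Apply Lemma 2.3 with $v=\varepsilon e_i$ to the pairs $(y-d,\hat y)$ and $(\hat y,y+d)$. In both cases $\|w\|_H\le\varepsilon$, so

$$
\zeta_i(y-d)\le\zeta_i(\hat y)\le\zeta_i(y+d). \tag{2.5}
$$

Therefore $\Pi_i(y-d)\le\hat z_i\le\Pi_i(y+d)$. The shift $d$ is deterministic. By the Neyman–Pearson lemma, a set that contains $y$ with probability $p$ contains $y\pm d$ with probability between $\Phi(\Phi^{-1}(p)-\|d\|_H)$ and $\Phi(\Phi^{-1}(p)+\|d\|_H)$. Apply this to $\{\Pi_i\le t\}$. Maximizing over $p$ gives (2.4). $\square$

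For $\mathcal C=\mathbb R^n_+$, define the *margin* $\rho_i$ as the $H$-distance from $y$ to $\{\zeta_i=0\}=\{z_i=\nu_i=0\}$. At a point of this set, adding $te_i$ with $t>0$ adds $te_i$ to the projection. So if $\rho_i<\varepsilon$, the tolerance permits both $\hat z_i=0$ and $\hat z_i>0$.

**Corollary 2.5.** Under Assumption 2.1 with $\mathcal C=\mathbb R^n_+$, we have $\mathbb E\rho_i\ge\sqrt{2/\pi}\,/\Lambda_i$.

*Proof.* Choose $\theta$ as above. By Lemma 2.3, $\zeta_i$ is strictly increasing along each line with direction $Me_i$. By (2.5), the points of such a line with $\rho_i\le\varepsilon$ lie within $H$-distance $\varepsilon\Lambda_i$ of its unique zero. Hence $\mathbb P(\rho_i\le\varepsilon)\le2\Phi(\varepsilon\Lambda_i)-1$. Integrate the complementary probability over $\varepsilon$. $\square$

### 2.3 Faces

In this subsection, $\theta$ is chosen as in (2.3).

**Lemma 2.6.** Under Assumption 2.1, let $U\in\mathbb R^{n\times k}$ have orthonormal columns. The probability that some $y'$ satisfies $\|y'-y\|_H\le\varepsilon$ and $\|U^T\zeta(y')\|\le\varepsilon$ is at most $(9\varepsilon\Lambda/\sqrt k)^k$.

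*Proof.* Let $E$ be the set of such $y$. Suppose that two points of $E$ differ by $Mv$, with $v$ in the range of $U$. The associated points $y'$ differ by $Mv+w$, with $\|w\|_H\le2\varepsilon$. Lemma 2.3 gives $\|v\|^2\le4\varepsilon^2+4\varepsilon\|v\|$, so $\|v\|\le5\varepsilon$.

Thus $E$ meets each translate of the range of $MU$ inside an $H$-ball of radius $5\varepsilon\Lambda$. On each translate, the conditional law of $y$ is a standard $k$-dimensional Gaussian in the $H$-norm. Its density is at most $(2\pi)^{-k/2}$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. The claim follows from $5\sqrt e<9$. $\square$

For $\mathcal C=\mathbb R^n_+$, let $\mathcal F(z)$ be the smallest face containing $z$. Its dimension is the number of positive components of $z$. Let $W$ count the indices $j$ for which exactly one of $z_j,\hat z_j$ is zero. Then $|\dim\mathcal F(\hat z)-\dim\mathcal F(z)|\le W$.

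**Theorem 2.7.** Under Assumption 2.1 with $\mathcal C=\mathbb R^n_+$, let $\hat z$ be $\varepsilon$-accurate and put $\tau=\varepsilon n\Lambda$. Then, for every integer $k\ge1$,

$$
\mathbb P(W\ge2k-1)\le\Big(\frac{25\,\tau}{k^{3/2}}\Big)^k,\qquad\text{and}\qquad \mathbb EW\le c'\min\{\tau,\tau^{2/3}\}.
$$

*Proof.* Write $\hat\zeta=\zeta(\hat y)$. Every term of $\Delta z^T\Delta\nu$ is nonnegative, and an index counted by $W$ contributes $|\zeta_j\hat\zeta_j|$. By Lemma 2.3 with $v=0$, the sum of $\min\{\zeta_j^2,\hat\zeta_j^2\}$ over these indices is at most $\varepsilon^2/4$.

If $W\ge2k-1$, the same vector attains the minimum at $k$ of these indices. So some set $J$ of size $k$ satisfies $\|\zeta_J\|\le\varepsilon$ or $\|\hat\zeta_J\|\le\varepsilon$. Apply Lemma 2.6 to each of the at most $(en/k)^k$ sets $J$, and use $9e<25$. Finally, $\mathbb EW\le2\sum_{k\ge1}\min\{1,25\tau k^{-3/2}\}$, which gives the second bound. $\square$

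## 3 Analytic examples

We give three examples, all with nonnegativity constraints. The first shows that the bound in terms of $\Lambda_i$ is exact. The second attains the order $\kappa^{1/4}$ in low dimension. The third attains the bound for faces.

### 3.1 Averaged staircases

**Theorem 3.1.** Let $\Lambda_*\ge1$, $\varepsilon>0$, $p\in(0,1)$ and $\gamma>0$. In some dimension there are a Gaussian with $\Lambda_1\le\Lambda_*$ and an $\varepsilon$-accurate sample on the nonnegative orthant such that

$$
|\mathbb P(z_1=0)-p|\le\gamma,\qquad \mathbb P(\hat z_1=0)\ge\Phi\big(\Phi^{-1}(p)+\varepsilon\Lambda_*\big)-\gamma .
$$

In particular, over all dimensions and all problems with $\Lambda_1\le\Lambda_*$, the supremum of the error in (2.4) for $i=1$ is $2\Phi(\varepsilon\Lambda_*/2)-1$.

The construction uses a normalized sum of fine sawtooth functions. This sum is almost constant under Gaussian noise, although its gradient has norm one.

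*Proof.* We first allow a piecewise linear penalty and then replace it by nonnegative variables.

*The penalized problem.* Put $\beta=(\Lambda_*^2-1)^{1/2}$, $h=m^{-1/4}$ and $u=m^{-1/2}\mathbf 1\in\mathbb R^m$. Let $\phi\ge0$ be the convex function with $\phi(0)=0$ and slope $kh$ on $[kh,(k+1)h]$ for every $k\in\mathbb Z$. Define a symmetric map on $\mathbb R\times\mathbb R^m$ by

$$
B(x,s)=\Big(\Lambda_*x+\beta u^Ts,\ \ s+\big((\Lambda_*-1)u^Ts+\beta x\big)u\Big).
$$

Its inverse is obtained by changing the sign of $\beta$. Consider

$$
\min_{x\ge0,\ s\in\mathbb R^m}\ \tfrac12\|B(x,s)-(g_0,g)\|^2+\sum_j\phi(s_j). \tag{3.1}
$$

The optimality condition is $B(x,s)+B^{-1}(\nu_0,\nu)=(g_0,g)$, with $\nu_0\in N_{\mathbb R_+}(x)$ and $\nu_j\in\partial\phi(s_j)$. Put $\zeta_0=x+\nu_0$ and $\zeta=s+\nu$. The inclusions are equivalent to $x-\nu_0=|\zeta_0|$ and $s_j-\nu_j=f(\zeta_j)$, where $f(t)=\operatorname{dist}(t,2h\mathbb Z)$. With $f$ applied componentwise, optimality becomes

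$$
g_0=\Lambda_*\zeta_0+\beta u^Tf(\zeta),\qquad g=\zeta+\big((\Lambda_*-1)u^T\zeta+\beta|\zeta_0|\big)u. \tag{3.2}
$$

Let $(\xi,g)$ be standard Gaussian and set $g_0=\xi-\Phi^{-1}(p)+\beta\,\mathbb E\,u^Tf(g)$. We let $m\to\infty$. The variance of $u^Tf(g)$ is at most $h^2$, which tends to zero.

The second equation in (3.2) gives $\zeta=g+tu$ with $|t|\le|u^Tg|+|\zeta_0|$. Since $u^Tf$ is 1-Lipschitz, the first gives $\Lambda_*|\zeta_0|\le O_P(1)+\beta|t|$. As $\beta<\Lambda_*$, both $\zeta_0$ and $t$ are $O_P(1)$.

The unit vector $u'=m^{-1/2}(f'(g_j))_j$ has independent symmetric signs, so $u^Tu'=o_P(1)$. Uniformly for bounded $a,b$,

$$
u^Tf(g+au'+bu)=u^Tf(g)+a+o_P(1). \tag{3.3}
$$

Indeed, linearization is exact unless $g_j$ is within $O(m^{-1/2})$ of $h\mathbb Z$. The expected number of such indices is $O(m^{3/4})$, and each contributes an error $O(1/m)$. From (3.2) and (3.3),

$$
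\Lambda_*\zeta_0=\xi-\Phi^{-1}(p)+o_P(1). \tag{3.4}
$$

For $0<\varepsilon'<\varepsilon$, set

$$
\hat\zeta_0=\zeta_0-\varepsilon',\qquad \hat\zeta=\zeta+\frac{\beta}{\Lambda_*}\Big(\varepsilon'u'+(|\zeta_0|-|\hat\zeta_0|)u\Big),
$$

and let $(\hat g_0,\hat g)$ be the corresponding right-hand side in (3.2). By (3.3),

$$
(\hat g_0,\hat g)-(g_0,g)=\frac{\varepsilon'}{\Lambda_*}(-1,\beta u')+o_P(1).
$$

The norm of this difference tends to $\varepsilon'$ in probability. We use the modified right-hand side whenever the norm is at most $\varepsilon$. By (3.4),

$$
\mathbb P(\zeta_0<0)\to p,\qquad \mathbb P(\zeta_0>0)\to1-p,\qquad \mathbb P(\hat\zeta_0<0)\to\Phi\big(\Phi^{-1}(p)+\varepsilon'\Lambda_*\big).
$$

Since $x=\max\{\zeta_0,0\}$, problem (3.1) has the required behaviour for $\varepsilon'$ close to $\varepsilon$ and $m$ large. Fix such values.

*Removing the penalty.* Choose an integer $K$ so large that both solutions have $s\in[-Kh,Kh]^m$, except with arbitrarily small probability. Substitute $s_j=\sum_{|k|\le K}kh\,x_{jk}$ with $x_{jk}\ge0$, and replace $\sum_j\phi(s_j)$ by

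$$
\sum_{j,k}\Big(\phi(kh)x_{jk}+\tfrac12(\eta x_{jk}-\xi_{jk})^2\Big)+\frac12\sum_j\Big(\frac{\sum_kx_{jk}-1}{\eta}-\xi_j\Big)^2,
$$

with new independent standard Gaussians. This is a Gaussian projection onto an orthant, with first variable $x$. We have $H_{11}=\Lambda_*^2+\beta^2$ and

$$
1/\Sigma_{11}=\min_{v_1=1}v^THv\ \ge\ \min_s\|B(1,s)\|^2=1/(\Lambda_*^2+\beta^2).
$$

Thus $\Lambda_1\le\Lambda_*$.

Fix the random variables and let $\eta\to0$. All terms are nonnegative and the optimal value is bounded. So the minimizers are bounded and $\sum_kx_{jk}\to1$. Compare with arbitrary convex weights multiplied by $1+\eta\xi_j$. As $\phi$ is convex and linear between the nodes $kh$, this shows that $(x,s)$ converges to the unique solution of (3.1) restricted to $s\in[-Kh,Kh]^m$. The multiplier of $x$ converges too, being an affine function of $(x,s)$. Hence, outside the exceptional event, the strict signs of $\zeta_0$ and $\hat\zeta_0$ are eventually preserved. A sufficiently small fixed $\eta$ proves the two inequalities.

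The last assertion follows by taking $p=\Phi(-\varepsilon\Lambda_*/2)$. $\square$

### 3.2 Iterated tent map

The preceding example controls neither the dimension nor $\kappa$. The next one controls both. It uses repeated folding, an idea from the polyhedral approximations of Ben-Tal and Nemirovski [6] and from Yarotsky's approximation of the parabola [15]. Huiberts, Lee and Zhang [10] used the former for lower bounds on the smoothed simplex method; see also [2].

**Theorem 3.2.** For every $d\ge1$ there is a Gaussian on $\mathbb R^{2d+1}$ with $1\le\kappa/(360\cdot2^d)^4\le9$ and the following property. For every $\varepsilon>0$, some $\varepsilon$-accurate sample on the nonnegative orthant satisfies

$$
\mathbb P(\hat z_1=0)-\mathbb P(z_1=0)\ge c\min\{1,\varepsilon\kappa^{1/4}\}.
$$

In particular, a tolerance of order $2^{-n/2}$ can be necessary in dimension $n$.

*Proof.* Put $\eta=2^{-d}/360$ and $a_k=2^{k-1-d}$. The nonnegative variables are $x_0$, listed first, and $x_k^+,x_k^-$ for $1\le k\le d$. Write $s_0=x_0$, $s_k=x_k^+-x_k^-$ and $t_k=x_k^++x_k^-$. We minimize

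$$
\frac12(s_d-g)^2+\frac1{2\eta^2}\sum_{k=1}^d(t_k-s_{k-1}-a_k-\eta\xi_k)^2+\sum_{k=1}^da_kt_k+\frac12\|\eta x-\omega\|^2,
$$

where $g$, the $\xi_k$ and the entries $\omega_0,\omega_k^\pm$ of $\omega$ are independent standard Gaussians.

The matrix of the forms $t_k-s_{k-1}$ has at most four entries $\pm1$ per row and two per column. Hence $\eta^{-2}\le\lambda_{\max}(H)\le8\eta^{-2}+2+\eta^2$. These forms and $s_d$ have a nontrivial common kernel, so $\lambda_{\min}(H)=\eta^2$. This gives the bounds on $\kappa$.

Put $\ell_d=g-s_d$ and $\ell_{k-1}=(t_k-s_{k-1}-a_k-\eta\xi_k)/\eta^2$. The partial derivatives with respect to $x_0$ and $x_k^\pm$ are

$$
-\ell_0+\eta^2x_0-\eta\omega_0\qquad\text{and}\qquad a_k+\ell_{k-1}\mp\ell_k+\eta^2x_k^\pm-\eta\omega_k^\pm .
$$

Fix $\xi$ and $\omega$. For $\sigma\in\{\pm1\}^d$ and $u\in[0,\eta]$, start from $s_0=u$ and $\ell_0=\eta^2u-\eta\omega_0$, and define

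$$
\begin{aligned}
t_k&=a_k+s_{k-1}+\eta^2\ell_{k-1}+\eta\xi_k,\\
r_k&=a_k+\ell_{k-1}+\eta^2t_k-\eta\omega_k^{\sigma_k},\qquad (s_k,\ell_k)=\sigma_k(t_k,r_k).
\end{aligned} \tag{3.5}
$$

Take $x_0=u$, $x_k^{\sigma_k}=t_k$, $x_k^{-\sigma_k}=0$ and $g=g_\sigma(u):=s_d+\ell_d$. The derivatives with respect to $x_0$ and $x_k^{\sigma_k}$ vanish. This point is therefore the minimizer if, for all $k$,

$$
t_k>0,\qquad 2r_k-\eta^2t_k+\eta(\omega_k^{\sigma_k}-\omega_k^{-\sigma_k})\ge0. \tag{3.6}
$$

With probability at least $0.99$, every entry of $\xi$ and $\omega$ with index $k$ has absolute value at most $k+3$. Assume this event. Define $t_1^\circ=a_1$ and $t_k^\circ=a_k+\sigma_{k-1}t^\circ_{k-1}$. For uniform $\sigma$, the number $2^dt_k^\circ$ is uniform on the odd integers in $(0,2^k)$.

Initially $|s_0|,|\ell_0|\le4\eta$. While all values have magnitude at most 2, step $k$ of (3.5) adds an error of at most $(k+4)\eta$. Since $10\eta d^2<1$, induction gives

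$$
|t_k-t_k^\circ|,\ |r_k-t_k^\circ|\le10\eta k^2 .
$$

Call $\sigma$ good if $t_k^\circ>15\eta k^2$ for every $k$. For good $\sigma$, condition (3.6) holds for all $u\in[0,\eta]$. The fraction of other sign vectors is at most

$$
\sum_{k\ge1}\frac{15\eta k^2\,2^d}{2^{k-1}}=\frac12 .
$$

The function $g_\sigma$ is affine, with $|g_\sigma|\le4$ on $[0,\eta]$. The derivative of $(s_0,\ell_0)$ is $(1,\eta^2)$, and step $k$ multiplies it by $\sigma_k\left(\begin{smallmatrix}1&\eta^2\\ \eta^2&1+\eta^4\end{smallmatrix}\right)$. Hence $1\le|g_\sigma'|\le(1+2\eta^2)^{d+1}\le2$.

Let $u_0=\min\{\varepsilon/2,\eta\}$. For good $\sigma$, the intervals $g_\sigma((0,u_0])$ have length at least $u_0$. They are disjoint, because the unique minimizer determines $\sigma$. On each of them $x_0>0$, and moving $g$ by at most $\varepsilon$ to $g_\sigma(0)$ makes $x_0=0$. Make this move on these intervals and no move elsewhere. The probability of zero increases by at least $0.99\cdot2^{d-1}u_0\Phi'(4)\ge c\min\{1,2^d\varepsilon\}$. $\square$

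### 3.3 Random forward operator

Small margins also occur for a forward operator without special structure. Fix $\kappa>1$ and let $n$ be even. Let $A\in\mathbb R^{n/2\times n}$ have orthonormal rows spanning a uniformly random subspace, and set

$$
H=(\kappa^{1/2}-\kappa^{-1/2})A^TA+\kappa^{-1/2}I,\qquad \mu=\frac{\mathbf 1-\Sigma\mathbf 1}{2\Lambda},\qquad \mathcal C=\mathbb R^n_+. \tag{3.7}
$$

The condition number is $\kappa$. This is the posterior for the data $b=A\mathbf 1/(2\Lambda)$ under a white Gaussian prior with a constant negative mean.

**Theorem 3.3.** In model (3.7), with probabilities taken over both $A$ and $y$, the following hold.

1. For every fixed $i$, $\limsup_{n\to\infty}\mathbb E\rho_i\le1/\Lambda$.
2. There is an $n_0(\kappa)$ such that, for all even $n\ge n_0(\kappa)$ and all $\varepsilon\in(0,1]$, some $\varepsilon$-accurate sample satisfies $\mathcal F(\hat z)\supseteq\mathcal F(z)$ and
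$$
\mathbb P\Big(\dim\mathcal F(\hat z)-\dim\mathcal F(z)\ge c\max\{1,\tau^{2/3}\}\Big)\ge c\min\{1,\tau\},\qquad\tau=\varepsilon n\Lambda .
$$

The proof is in Appendix A. Part 1 matches Corollary 2.5 within the factor $\sqrt{2/\pi}\approx0.80$, for every $\kappa$. Part 2 gives

$$
\mathbb E\dim\mathcal F(\hat z)-\mathbb E\dim\mathcal F(z)\ge c\min\{\tau,\tau^{2/3}\}, \tag{3.8}
$$

which matches Theorem 2.7. For each such $n$ and $\varepsilon$, some fixed $A$ therefore satisfies (3.8).

## 4 Bayesian linear inverse problems with inexact solves

We return to (1.1) and assume that $H=\lambda A^TA+\delta L^TL$ is positive definite. We first explain how to certify $\varepsilon$-accuracy and then consider the hyperparameter update.

### 4.1 Stopping criteria

Let $x^+$ be the result of a projected gradient step of size $\alpha$ from any point $x$. Every iterate of FISTA [5] has this form. The vector

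$$
r=(\alpha^{-1}I-H)(x-x^+)
$$

satisfies the inclusion in (2.2) at $\hat z=x^+$. Thus $x^+$ is $\varepsilon$-accurate once

$$
\|r\|\le\varepsilon\,\lambda_{\min}(H)^{1/2}. \tag{4.1}
$$

The bounds of Section 2 apply to any solver stopped by this test, including one that is warm-started from the previous sample.

The test (4.1) is stricter than (2.2). The next proposition shows that, if some components may be unconstrained, it changes the worst case only by constants.

**Proposition 4.1.** Under Assumption 2.1, there is a Gaussian on $\mathbb R^{2n}$ whose precision $H'$ has condition number at most $6\kappa$, and whose projection onto $\mathcal C\times\mathbb R^n$ has first block $z$. Every $\varepsilon$-accurate $\hat z$ is the first block of a point with a residual satisfying $\|r\|\le2\varepsilon\lambda_{\min}(H')^{1/2}$.

*Proof.* Put $\eta^2=\lambda_{\min}(H)$ and write $y=\mu+H^{-1/2}(g+g')/\sqrt2$ with independent standard Gaussian vectors $g,g'$. Minimize

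$$
\tfrac12\|\eta x'-g\|^2+\tfrac12\|\sqrt2H^{1/2}(x-\mu)-\eta x'-g'\|^2
$$

over $(x,x')\in\mathcal C\times\mathbb R^n$. Eliminating $x'$ leaves $\frac12\|x-y\|_H^2$. The spectrum of $H'$ lies between $(2-\sqrt2)\eta^2$ and $(2+\sqrt2)\lambda_{\max}(H)$. We can replace $y$ by $\hat y$ by moving $g$ at most $\sqrt2\varepsilon$. This leaves a residual of norm at most $\sqrt2\varepsilon\eta\le2\varepsilon\lambda_{\min}(H')^{1/2}$. $\square$

### 4.2 Hierarchical Gibbs sampler

For nonnegativity constraints, the sampler of [3, 7] draws $\delta$ from a Gamma distribution with shape $\dim\mathcal F(z)/2+\alpha_\delta$, where $\alpha_\delta$ is a hyperprior parameter. When the shape is of order $n$, an error of order $\sqrt n$ in the face dimension moves the mean of this distribution by an amount comparable to its standard deviation.

Write $\varepsilon=K(n\kappa)^{-1/4}$. By Theorem 2.7, the expected error in the face dimension is at most $c'K^{2/3}\sqrt n$ for every problem. By (3.8), it can be at least $cK^{2/3}\sqrt n$, for fixed $K>0$ and $\kappa>1$ and all large even $n$. In that example the error always has the same sign. Thus $(n\kappa)^{-1/4}$ is the critical tolerance for the shape parameter in a single update.

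## 5 Conclusion

We have determined how far a backward error $\varepsilon$ can distort a Gaussian projected onto a box. For one marginal, the worst case is exactly $2\Phi(\varepsilon\Lambda_i/2)-1$ in terms of $\Lambda_i$, and of order $\min\{1,\varepsilon\kappa^{1/4}\}$ in terms of the condition number. For the face dimension on the orthant, the error is of order $\min\{\tau,\tau^{2/3}\}$ in the worst case, with the lower bound proved for $\varepsilon\le1$ and large even $n$.

We have not estimated $n_0(\kappa)$, and we do not know whether the bound for faces is sharp in all smaller dimensions. A specific solver may also do better than the worst output allowed by its stopping test. Finally, the effect of inexact solves on the stationary distribution of the full Gibbs chain remains open.

## References

[1] L. Astfalck, D. Sen, S. Patra, E. Cripps and D. Dunson, *Posterior projection for inference in constrained spaces*, arXiv:1812.05741.

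[2] E. Bach and S. Huiberts, *Optimal smoothed analysis of the simplex method*, arXiv:2504.04197.

[3] J. M. Bardsley and P. C. Hansen, *MCMC algorithms for computational UQ of nonnegativity constrained linear inverse problems*, SIAM J. Sci. Comput., 42 (2020).

[4] A. Bastounis, F. Cucker and A. C. Hansen, *When can you trust feature selection?*, Parts I and II, arXiv:2312.11425 and arXiv:2312.11429.

[5] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).

[6] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001).

[7] J. M. Everink, Y. Dong and M. S. Andersen, *Bayesian inference with projected densities*, arXiv:2209.12481.

[8] M. P. Friedlander, *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584.

[9] C. Gilavert, S. Moussaoui and J. Idier, *Efficient Gaussian sampling for solving large-scale inverse problems using MCMC*, IEEE Trans. Signal Process., 63 (2015).

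[10] S. Huiberts, Y. T. Lee and X. Zhang, *Upper and lower bounds on the smoothed complexity of the simplex method*, Proc. STOC, 2023.

[11] O. L. Mangasarian and R. R. Meyer, *Absolute value equations*, Linear Algebra Appl., 419 (2006).

[12] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962).

[14] D. A. Spielman and S.-H. Teng, *Smoothed analysis of interior-point algorithms: Termination*, arXiv:cs/0301019.

[15] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017).

## Appendix A. Proofs for the random forward operator

Here $\kappa$ is fixed and $n\to\infty$ through even values. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\kappa$, but $c,c'$ do not.

Put $\beta=(\Lambda^2-1)^{1/2}$ and $R=\beta(2A^TA-I)$. Then $R^2=\beta^2I$ and $H^{\pm1/2}=\Lambda I\pm R$. The law of $R$ is invariant under orthogonal conjugation and under $R\mapsto-R$. We can write $R=\beta V\operatorname{diag}(I,-I)V^T$ with $V$ uniform on $SO(n)$. We use the following concentration inequality [12, Theorem 5.17]: if $n\ge4$ and $f$ is $\ell$-Lipschitz on $SO(n)$ in the Frobenius norm, then

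$$
\mathbb P(|f(V)-\mathbb Ef(V)|\ge t)\le2\exp(-cnt^2/\ell^2). \tag{A.1}
$$

Take $\theta=1$, which is the choice in (2.3). The vector $g=H^{1/2}(y-\mu)$ is standard Gaussian and independent of $R$. Condition (2.1) becomes an absolute value equation, in the sense of [11]:

$$
g=\Lambda\zeta+R\big(|\zeta|-\Lambda^{-1}\mathbf 1\big). \tag{A.2}
$$

Hence $(R,g,\zeta)$ and $(-R,-g,-\zeta)$ have the same law, and the entries of $\zeta$ are exchangeable. They are almost surely nonzero by Lemma 2.6. Put $S=\{j:\zeta_j>0\}$, $T=\{j:\zeta_j<0\}$ and $D=\operatorname{diag}(\operatorname{sign}\zeta)$. The Jacobian of the bijection $\zeta\mapsto g$ is $G=\Lambda I+RD$.

### A.1 Size of the solution

**Lemma A.1.** After division by $n$, each of $|S|$, $|T|$, $\operatorname{tr}(H_{SS})^{-1}$ and $\operatorname{tr}(\Sigma_{TT})^{-1}$ tends to $1/2$ in probability. Moreover, $\mathbb E\zeta_1^2=O(1)$ and $\mathbb E|\zeta_1|\le1/\Lambda+o(1)$.

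*Proof.* Equation (A.2) gives $(\Lambda-\beta)\|\zeta\|\le\|g\|+\sqrt n$, which proves the second moment bound. For two solutions it gives

$$
(\Lambda-\beta)\|\zeta-\zeta'\|\le\|g-g'\|+\|R-R'\|\,(\|\zeta\|+\sqrt n).
$$

Fix $t>0$ and let $\psi(x)=\max\{-1,\min\{1,x/t\}\}$. The average $n^{-1}\sum_j\psi(\zeta_j)$ has mean zero by symmetry. It is $O(n^{-1/2})$-Lipschitz in $g$, and its expectation over $g$ is $O(1)$-Lipschitz in $V$. By the Gaussian Poincaré inequality and (A.1), it tends to zero in probability. Lemma 2.6 gives $\mathbb P(|\zeta_j|\le t)\le9t\Lambda$. Letting $t\to0$ proves the claims for $|S|$ and $|T|$.

For a fixed set $J$ of size $k$ and $i\in J$, put $a_k=\mathbb E[(H_{JJ})^{-1}]_{ii}$. The same value results with $\Sigma$ in place of $H$. The matrix $(H_{JJ})^{-1}$ is $O(1)$-Lipschitz in $V$. By (A.1), its entries have variance $O(1/n)$, and its trace is within $n^{3/4}$ of $ka_k$ except with probability $e^{-\Omega(n^{3/2})}$. With probability tending to one, the trace estimate therefore holds for all $2^n$ sets, for both $H$ and $\Sigma$. Eigenvalue interlacing gives $|(k+1)a_{k+1}-ka_k|\le\sqrt\kappa$.

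For $J'=J^c\cup\{i\}$, the Schur complement formula gives

$$
[(H_{JJ})^{-1}]_{ii}\,[(\Sigma_{J'J'})^{-1}]_{ii}=1 .
$$

Thus $a_{n/2}\,a_{n/2+1}\to1$, and so $a_{n/2}\to1$. Together with the interlacing bound, this proves the claims for the traces.

Up to the order of the indices, $G^TG=\operatorname{diag}(H_{SS},\Sigma_{TT})$. Also $G^TG+I=\Lambda(G+G^T)$, and hence $2\Lambda\operatorname{tr}G^{-1}=n+\operatorname{tr}(G^TG)^{-1}$. The last trace is at most $n\sqrt\kappa$ and equals $n+o_P(n)$. Gaussian integration by parts now gives

$$
\mathbb E\,g^T\zeta=\mathbb E\operatorname{tr}G^{-1}=n/\Lambda+o(n).
$$

Finally, (A.2) and $\beta\le\Lambda$ imply $\|g-\Lambda\zeta\|^2\le\|\Lambda|\zeta|-\mathbf 1\|^2$, that is,

$$
2\Lambda\|\zeta\|_1\le n-\|g\|^2+2\Lambda g^T\zeta .
$$

Taking expectations completes the proof. $\square$

### A.2 Cost of releasing constraints

Let $\gamma_n\to0$ sufficiently slowly. Call $(R,\zeta)$ *regular* if

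- (a) $|T|\ge n/3$ and $\big|\operatorname{tr}(\Sigma_{TT})^{-1}/|T|-1\big|\le\gamma_n$;
- (b) $\|\zeta\|_1\le n\log n$, and no interval of length $n^{-0.1}$ contains more than $n^{0.99}$ entries of $\zeta$.

With probability tending to one, the pair is regular even with the bounds $n\log n$ and $n^{0.99}$ halved. Only the last condition does not follow from Lemma A.1. For it, apply Lemma 2.6 with $U=(e_j-e_l)/\sqrt2$. The expected number of pairs with $|\zeta_j-\zeta_l|\le n^{-0.1}$ is $O(n^{1.9})=o(n^{1.98})$, and Markov's inequality applies.

**Lemma A.2.** Let $J\subseteq T$ be determined by $\zeta$, with $|J|\le n^{3/4}$ and $\|\zeta_J\|\le\log n$. Condition on $\zeta$ and on regularity. With probability $1-o(1)$, there is a $y'$ whose projection is $z$, whose multiplier vanishes on $J$, and for which

$$
\|y'-y\|_H\le(1+o(1))\|\zeta_J\|.
$$

Both error terms are uniform in $\zeta$ and $J$.

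*Proof.* Assume that $J$ is nonempty. Put $w=-\zeta_T$, and let $\mathcal V\subset\mathbb R^T$ be the orthogonal complement of $\mathbf 1_T$ and $w$. Let $Q$ be orthogonal on $\mathcal V$ and the identity on its complement in $\mathbb R^n$. Then $Q$ fixes $\zeta$, $|\zeta|$ and $\mathbf 1$, and it commutes with $D$.

Relative to the product of the law of $R$ and Lebesgue measure, $(R,\zeta)$ has density proportional to $e^{-\|g\|^2/2}|\det G|$, with $g$ given by (A.2). Replacing $R$ by $Q^TRQ$ preserves this density and preserves regularity. We may therefore fix a regular pair and conjugate by a uniformly random $Q$. The matrix $K_0=(\Sigma_{TT})^{-1}$ then becomes $K=Q^TK_0Q$, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.

Let $v$ equal $w$ on $J$ and zero on $T\setminus J$. Write $v=v_0+v_1$ with $v_0\perp\mathcal V$ and $v_1\in\mathcal V$. By regularity, the average $\bar w$ of the entries of $w$ is at most $3\log n$, and $\|w-\bar w\mathbf 1_T\|\ge cn^{0.4}$. Hence

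$$
\|v_0\|\le\|v\|\Big(\sqrt{3|J|/n}+\frac{\|v\|+\bar w\sqrt{|J|}}{cn^{0.4}}\Big)=o(\|v\|).
$$

The vector $u=Qv_1/\|v_1\|$ is uniform on the unit sphere of $\mathcal V$. We split $Kv_1=\|v_1\|Q^TK_0u$ into three orthogonal parts.

- The part along $v_1$ is $(u^TK_0u)v_1$. By (a), its coefficient has mean $1+o(1)$. Its variance is $O(1/n)$.
- The part orthogonal to $\mathcal V$ lies in a fixed plane, and its expected squared norm is $O(\|v\|^2/n)$.
- The remaining part $r$ has norm at most $\sqrt\kappa\|v\|$. Its law is rotation invariant in $\mathcal V\cap v_1^\perp$, which has dimension at least $n/3-3$. Concentration on the sphere gives $\|r\|_\infty\le\|v\|n^{-1/2}\log n$ with probability $1-o(1)$.

Thus, with probability $1-o(1)$, we have $Kv=v+r+o(\|v\|)$. Since $r\perp v$, also $v^TKv=(1+o(1))\|v\|^2$.

Define $w'_j=0$ on $J$ and $w'_j=\max\{w_j-r_j,0\}$ on $T\setminus J$. This vector differs from $w-v-r$ only on $J$ and where $w_j<\|r\|_\infty\le n^{-0.1}$. By (b), there are at most $2n^{0.99}$ such entries, and each difference is at most $\|r\|_\infty$. Therefore $w-w'=Kv+o(\|v\|)$.

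Extend $w'$ by zero and put $y'=z-\Sigma w'$. By (2.1), its projection is $z$ and its multiplier is $-w'$. Moreover,

$$
\|y'-y\|_H^2=(w-w')^TK^{-1}(w-w')=(1+o(1))\|v\|^2. \qquad\square
$$

### A.3 Proof of Theorem 3.3

*Part 1.* By exchangeability, take $i=1$. Apply Lemma A.2 with $J=\{1\}$ when $-\log n\le\zeta_1<0$. The sign symmetry of (A.2) preserves $\rho_1$ and covers positive $\zeta_1$. Thus $\rho_1\le(1+o(1))|\zeta_1|$ with probability $1-o(1)$. Setting $\zeta_1$ to zero in (A.2) shows that $\rho_1\le(\Lambda+\beta)|\zeta_1|$ always. The two moment bounds in Lemma A.1 give the claim.

*Part 2.* Put $k=\min\{\tau,\tau^{2/3}\}$ and $h=k/(4n\Lambda)$. For large $n$, uniformly in $\varepsilon\le1$, we have $\lceil k\rceil\le n^{3/4}$ and $h\le2/\Lambda$. Let $Y$ count the indices with $-h<\zeta_j<0$ if $(R,\zeta)$ is regular, and let $Y=0$ otherwise. Lemma 2.6, applied to single coordinates and to pairs, gives

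$$
\mathbb EY^2\le9nh\Lambda+(9nh\Lambda)^2\le c'(k+k^2). \tag{A.3}
$$

We next bound $\mathbb EY$ from below. Put $q=Hy$ and condition on $R,q_2,\dots,q_n$. The minimizer $z^\circ$ under the additional constraint $z_1=0$ is then fixed. The variable $X=q_1-(Hz^\circ)_1$ is conditionally Gaussian, with some mean $m$ and with variance $1/\Sigma_{11}\ge1/(4\Lambda^2)$. If $X>0$, then $\zeta_1>0$. If $X\le0$, then $z=z^\circ$, $\zeta_1=X$, and the other entries of $\zeta$ do not depend on $X$.

Let $\mathcal I=[-2/\Lambda,0)$. Let $E$ be the event, determined by the conditioning variables, that the pair is regular for every value $X\in\mathcal I$. If $\zeta_1\in\mathcal I$ and the pair is regular with the halved bounds, then $E$ occurs for large $n$. By symmetry, Lemma A.1 and Markov's inequality,

$$
\mathbb P(E,\ X\in\mathcal I)\ge\tfrac12\mathbb P(|\zeta_1|\le2/\Lambda)-o(1)\ge\tfrac14-o(1).
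$$

Let $p$ be the conditional density of $X$. For $t,t'\in\mathcal I$, the inequality $(t-m)^2\le2(t'-m)^2+8/\Lambda^2$ gives $p(t')^2\le e^{16}\Lambda\,p(t)$. Hence

$$
p(t)\ge c\Lambda\Big(\int_{\mathcal I}p\Big)^2\qquad\text{for }t\in\mathcal I.
$$

Integrate over $t\in(-h,0)$ and over $E$, and apply Jensen's inequality. This gives $\mathbb P(E,\,-h<X<0)\ge c\Lambda h$. By exchangeability, $\mathbb EY\ge ck$.

By (A.3) and the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $c\min\{1,k\}=c\min\{1,\tau\}$. On this event, let $J$ consist of the first $\min\{Y,\lceil k\rceil\}$ indices counted by $Y$. Since $Y$ is then a positive integer,

$$
|J|\ge c\max\{1,\tau^{2/3}\},\qquad \|\zeta_J\|\le h\sqrt{\lceil k\rceil}\le\varepsilon/2 .
$$

The event is determined by $\zeta$ and regularity. So, with conditional probability at least $1/2$, Lemma A.2 supplies a point $y'$ within $H$-distance $3\varepsilon/4$ of $y$.

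In that case put $\hat y=y'+t\mathbf 1_J$, with $t>0$ so small that $\|\hat y-y\|_H\le\varepsilon$. The multiplier at $y'$ vanishes on $J$, so (2.1) gives $\hat z=z+t\mathbf 1_J$. The face dimension increases by $|J|$. In all other cases put $\hat y=y$. This sample has the stated properties. $\square$
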